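# A Polynomial-Time Approximation Scheme for ℓ₀ Graph-Guided Optimization with Separable Loss on Weighted Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ₀ graph-guided penalty, also known as the Potts model, is the most direct way to ask for a parameter that is piecewise constant on a graph. Its proximal problem is nonconvex. Splitting methods for it guarantee critical points, and graph cuts guarantee a factor of two. In this paper, we show that on planar graphs the global optimum can be approximated to any fixed relative accuracy in polynomial time. For any planar graph with nonnegative edge weights, any finite label set and any separable loss $f$, our deterministic algorithm returns a labeling whose objective is at most $\min_{\mathbf x}\{f(\mathbf x)+(1+\varepsilon)g(\mathbf x)\}$, where $g$ is the penalty. This gives polynomial-time approximation schemes for planar uniform metric labeling and for the real-valued ℓ₀ graph-guided proximal problem on planar graphs. The proof decomposes the graph along staircase-shaped separators and never moves the boundaries of the optimal solution.

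## Introduction

In many estimation problems the variables are linked by a known graph, and linked variables are expected to be equal. Examples are pixels of an image, districts of a map and vertices of a mesh. This structure is usually imposed by solving

$$\min_{\mathbf x}\ \{F(\mathbf x)=f(\mathbf x)+g(\mathbf x)\},\tag{1}$$

where $f$ is a loss and $g$ penalizes differences across the edges of a graph $G=(V,E)$ with $d$ vertices. The ℓ₀ penalty charges a weight $w_e\ge0$ for each edge whose ends differ. Its proximal problem is

$$\min_{\mathbf x\in\mathbb R^d}\ \frac12\|\mathbf x-\mathbf y\|_2^2+\sum_{e=uv\in E}w_e\,\zeta(|x_u-x_v|),\tag{2}$$

with $\zeta(s)=\mathbf I(s\neq0)$. Other choices of $\zeta$ give the capped-ℓ₁, MCP and SCAD penalties.

Zhang, Qian, and Gong (2016) reported that the ℓ₀ graph-guided penalty classifies better than its convex counterpart. Since problems such as (2) are difficult, their splitting method avoids them and converges to a critical point of a penalized surrogate. Splitting is also used for the Potts model in imaging (Storath et al. 2015). However, criticality says little here. Any partition into connected parts, with distinct data means on adjacent parts, gives a local minimizer of the ℓ₀ problem (2). It is therefore natural to ask how close to the *global* optimum an efficient algorithm can get.

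With a nonnegative separable loss and finitely many labels, the ℓ₀ problem is called uniform metric labeling. It is solvable by a minimum cut for two labels (Greig, Porteous, and Seheult 1989). In general it is NP-hard, even on planar graphs (Dahlhaus et al. 1994). Expansion moves (Boykov, Veksler, and Zabih 2001) and linear programming (Kleinberg and Tardos 2002) both achieve a factor of two. Fan and Guan (2018) used expansion moves to obtain statistical guarantees for (2).

Planarity has been exploited in two ways. The layering technique of Baker (1994) gives an approximation scheme for *maximizing* nonnegative scores (Fox-Epstein, Levin, and Meierfrankenfeld 2015). For (1), its error is proportional to the weight of all edges, which can be far larger than the optimum when the solution is sparse. Bateni et al. (2012) gave an approximation scheme for planar multiway cut, the special case in which the loss only pins one terminal to each label. Their method reroutes the optimal cut. Under a general loss, moving a boundary past a single vertex can be arbitrarily expensive. To the best of our knowledge, no constant factor below two has been published for weighted planar graphs with arbitrarily many labels.

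In this paper, we give a polynomial-time approximation scheme for this problem. The edge weights and the separable loss are arbitrary, and the factor $1+\varepsilon$ multiplies only the penalty. As a consequence, the ℓ₀ problem (2) has an approximation scheme on planar graphs. For capped-ℓ₁, MCP and SCAD we obtain the same factor, up to an additive discretization error and with a running time that depends on the range of the data.

Several ingredients come from earlier work. Paying for extra segments so that a dynamic program needs little boundary information is the idea behind the Euclidean schemes of Arora (1998) and Mitchell (1999). Combining breadth-first layers with fundamental cycles goes back to Lipton and Tarjan (1979); see also Klein (2008) and Dujmović, Morin, and Wood (2017). The main new ingredient is a family of staircase separators whose costs telescope over all scales.

## Problem Formulation

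Let $G$ be a simple graph, let $\mathcal L$ be a finite label set, and consider (1) over $\mathbf x\in\mathcal L^V$. We use the following assumptions.

**(A1)** $G$ is planar.

**(A2)** $f(\mathbf x)=\sum_v f_v(x_v)$, where the functions $f_v:\mathcal L\to\mathbb R$ are arbitrary.

**(A3)** $g(\mathbf x)=\sum_{e=uv}g_e(x_u,x_v)$. There are weights $w_e\ge 0$ and a number $\kappa\ge1$ such that

$$g_e(a,a)=0,\qquad w_e/\kappa\le g_e(a,b)\le w_e\quad(a\ne b).$$

The functions are given as tables, and running times count arithmetic operations.

**Example 1 (ℓ₀ Graph-guided Penalty)** The choice $g_e(a,b)=w_e\mathbf I(a\ne b)$ has $\kappa=1$, however much the weights vary. It includes the contrast-sensitive Potts model on a four-neighbor image grid.

**Example 2 (Capped Penalties)** Let $\zeta$ be concave, nondecreasing and constant on $[\theta,\infty)$, with $\zeta(0)=0$. Capped-ℓ₁, MCP and SCAD have this form. If the labels are multiples of $\theta/q$ for an integer $q\geq1$, then (A3) holds with $\kappa=q$, because $\zeta(\theta/q)\ge\zeta(\theta)/q$.

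Assumption (A2) covers denoising and the proximal step of a forward-backward method. It does not cover regression with a general design matrix.

## Proposed Method

The method is a dynamic program over polynomially many regions. It has an integer parameter $A\ge2$, and we put $k=300A$.

**Preprocessing.** Discard the edges of weight zero. For a guess $\omega\in\{0\}\cup\{w_e:e\in E\}$, perform three steps.

1. Contract all edges heavier than $\omega$, add the losses of merged vertices, and delete loops. Give each isolated vertex its best label. Treat the other components separately.
2. Replace each vertex by a path with one copy for each incident edge, in cyclic order. The first copy carries the loss. Each path edge has an ℓ₀ penalty of weight $|E|\omega$.
3. Put $\delta=\omega/|E|$. Replace each edge of weight $w$ by $2\lceil w/\delta\rceil$ parallel edges, which share its penalty equally.

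Each component becomes a connected loopless plane multigraph $G'=(V',E')$ with $O(|E|^3)$ edges. Every vertex has even degree and at most three neighbors. Every edge has penalty between $0$ and $\delta/2$.

**Levels and rings.** The dual of $G'$ is bipartite, because all degrees are even. Take a breadth-first search tree of the dual. An edge of $G'$ has *level* $t$ if its two faces are at distances $t-1$ and $t$ from the root face. Let $H$ be the largest level.

The edges not used by the dual tree form a spanning tree $T$ of $G'$, of maximum degree at most three. An edge of $G'$ *crosses* $e\in T$ if its ends lie in different components of $T-e$.

For $t\geq1$, take a component of the subgraph formed by the edges of level at least $t$. Its edges of level exactly $t$ form a *ring*. Inclusion of the components arranges the rings in a tree, whose root is the unique ring of level one.

**Lemma 1** *The following assertions hold.*

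*(i) The levels of the edges at any vertex form an interval of integers.*

*(ii) Every ring is nonempty and connected, and has an Euler tour. Every ring except the root shares a vertex with its parent.*

*(iii) At most two edges of each level cross a given $e\in T$. Each of them lies on the ring of $e$ or on an ancestor of that ring.*

Fix an Euler tour of each ring. An *arc* is a subwalk of one of these tours, possibly a single vertex or the whole tour.

**Regions.** A *cell* is a pair $(v,t)$ such that $v$ has an edge of level $t$. Each cell belongs to exactly one ring. An edge $uv$ of level $t$ joins the cells $(u,t)$ and $(v,t)$. For a ring $R$ of level $t\geq2$, fix a vertex $v$ shared with its parent, and call the cell $(v,t-1)$ the *foot* of $R$.

For a subtree $J$ of $T$, let $\partial J$ be the set of tree edges with exactly one end in $J$. A *jump* of $\gamma:J\to\mathbb Z$ is an edge of $J$ whose ends have different values. For integer functions $0\le\varphi<\psi\le H+1$ on $J$, define the *box*

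$$[J,\varphi,\psi]=\{(v,t)\in J\times\mathbb Z:\ \varphi(v)\le t<\psi(v)\}.$$

We call $\varphi$ its floor and $\psi$ its ceiling. Its elements need not be cells.

Let $Y$ be a subtree of the ring tree, with root $R_0$. Given a cell of $R_0$ or of a descendant of $R_0$, repeatedly replace it by the foot of its ring until it belongs to a ring of $Y$. Call the resulting map $\pi_Y$.

A *region* is either a single cell or a nonempty set $\pi_Y^{-1}([J,\varphi,\psi])$ in which $Y$ has at most $k$ leaves, $|\partial J|\le4$, and each of $\varphi,\psi$ has at most $k$ jumps. The set of all cells is a region.

**States.** For a set $P$ of cells, let $V(P)$ be the set of vertices having a cell in $P$. Such a vertex is *split* if it also has a cell outside $P$. A *state* $(P,\sigma)$ consists of a region $P$ and a labeling $\sigma$ of its split vertices and of at most $k$ further vertices of $V(P)$. We require that the split vertices can be covered by at most $k$ arcs, with $\sigma$ constant on the split vertices of each arc.

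Let $n_v$ be the number of cells of $v$. The energy of a labeling of $V(P)$ is

$$F_P(\mathbf x)=\sum_{(v,t)\in P}\frac{f_v(x_v)}{n_v}+\sum_{e=uv\text{ joining two cells of }P}g_e(x_u,x_v).$$

The method is summarized in Algorithm 1.

**Algorithm 1** The Staircase Dynamic Program

```
Input: G, the tables f_v and g_e, the weights w_e, an integer A ≥ 2.
for each guess ω do
    Preprocess the graph.
    for each component G' and each state (P, σ), by increasing |P| do
        if P is a single cell then
            Store the best label that agrees with σ.
        else
            Consider all pairs of stored labelings whose regions
            partition P, which agree on their common vertices,
            and whose union agrees with σ.
            Store a union of least energy F_P, if there is one.
        end if
    end for
    In each G', take the labeling stored for (all cells, empty σ).
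    Read each label from the first copy, and undo the contractions.
end for
Output: the best labeling of G found.
```

**Remark** A region has two kinds of boundary. Along its floor and ceiling, the algorithm guesses the labels, which is possible when they change only a few times. Along its sides, the algorithm may ignore the edges, and the analysis pays for them. A jump lets the floor or ceiling step around a place where the labels change often, at a price proportional to the size of the jump.

## Approximation Analysis

Fix a labeling $\bar{\mathbf x}$ of $G'$. Call an edge *active* if its ends have different labels, and let $\bar E$ be the set of active edges.

Given a set $\Lambda$ of edges and a set $P$ of cells, let $X_P$ consist of the split vertices of $P$ and the vertices $v$ for which an edge outside $\Lambda$ joins a cell $(v,t)\in P$ to a cell outside $P$. The first theorem shows that every labeling can be assembled from states once a few edges are ignored.

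**Theorem 1** *There is an absolute constant $C$ such that, for every $A\ge2$ and every labeling $\bar{\mathbf x}$ of $G'$, there are an edge set $\Lambda$ and a recursive bipartition of the set of all cells into single cells with the following properties.*

*(i) $|\Lambda|\le C|\bar E|(\log A)/A$.*

*(ii) For every set $P$ in the bipartition, $(P,\bar{\mathbf x}|_{X_P})$ is a state.*

The bound in (i) depends on neither the size of the graph nor the number of levels. We now state the main result.

**Theorem 2** *Suppose that (A1)–(A3) hold, and let $0<\varepsilon\le1$. For a suitable $A=O((\kappa/\varepsilon)\log(2\kappa/\varepsilon))$, Algorithm 1 runs in time $(d|\mathcal L|)^{O(A)}$ and returns $\hat{\mathbf x}$ with*

$$f(\hat{\mathbf x})+g(\hat{\mathbf x})\le\min_{\mathbf x\in\mathcal L^V}\{f(\mathbf x)+(1+\varepsilon)g(\mathbf x)\}.\tag{3}$$

*In particular, uniform metric labeling on weighted planar graphs has a deterministic polynomial-time approximation scheme.*

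**Theorem 3** *Let $G$ be planar, let $0<\varepsilon\le1$, and let $F^*$ be the optimal value of (2).*

*(i) For $\zeta(s)=\mathbf I(s\ne0)$, a point of objective at most $(1+\varepsilon)F^*$ can be computed in time $(d/\varepsilon)^{O(\varepsilon^{-1}\log(2/\varepsilon))}$.*

*(ii) For $\zeta$ as in Example 2, $\mathbf y\in[0,r]^d$ and any integer $q\ge1$, a point of objective at most $(1+\varepsilon)F^*+d\theta^2/(8q^2)$ can be computed in time $(d(2+qr/\theta))^{O((q/\varepsilon)\log(2q/\varepsilon))}$.*

**Remark** Two results of Dahlhaus et al. (1994) limit possible improvements of Theorem 2, unless P = NP. First, planar multiway cut is NP-hard with unit weights, so the running time cannot be polynomial in $1/\varepsilon$. Second, three-terminal cut is MAX SNP-hard on general graphs. Every $n$-vertex graph is a minor of the $n\times n\times2$ grid, and zero and large weights simulate deletion and contraction. Hence there is no approximation scheme on weighted grids with just two layers, even for three labels.

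All proofs are given in the supplemental material below.

## Conclusion

We have shown that ℓ₀ graph-guided optimization with a separable loss and finitely many labels can be solved in polynomial time on weighted planar graphs, up to a factor $1+\varepsilon$ on the penalty for any fixed $\varepsilon$. This yields an approximation scheme for the real-valued proximal problem. The result is theoretical: the exponent is too large for practical use, and we report no experiments. We leave open whether the exponent can be made independent of $\varepsilon$, whether the additive term in Theorem 3(ii) can be removed, and whether the scheme extends to graphs excluding a fixed minor.

## Supplemental Material

### Proof of Lemma 1

We use standard planar duality. Minimal cuts correspond to cycles, and the fundamental cuts of $T$ correspond to the fundamental cycles of the dual tree.

(i) The edges at a vertex, in cyclic order, form a closed walk in the dual. Consecutive edges of this walk have levels differing by at most one.

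(ii) Fix $t\ge1$. Let $Q$ be a component of the dual subgraph induced by the faces at distance at least $t$, and let $E(Q)$ be the set of edges incident with a face of $Q$. The sets $E(Q)$ partition the edges of level at least $t$. Each is connected in $G'$, because face boundaries are connected and adjacent faces share an edge.

Every face outside $Q$ reaches the root along the dual tree without entering $Q$. So the dual edges leaving $Q$ form a minimal cut, which is a cycle $C(Q)$ of $G'$. This cycle consists of exactly the level-$t$ edges of $E(Q)$.

Suppose that a vertex meets both $E(Q)$ and $E(Q')$, with $Q\neq Q'$. Its closed dual walk visits and leaves both components, so the vertex lies on both $C(Q)$ and $C(Q')$. Hence each ring is a nonempty connected union of edge-disjoint cycles, and it has an Euler tour.

For $t\ge2$, the component defining a ring of level $t$ is properly contained in the component defining its parent. One of its vertices therefore has an edge of level $t-1$. By (i), that vertex also has an edge of level $t$, so it lies on both rings.

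(iii) The edges crossing $e$ form the fundamental cycle of $e$ in the dual tree. This cycle consists of two paths, along each of which the distance strictly increases, ending at the farther face of $e$. It thus has at most two edges of each level. Its faces at distance at least $t$ form a path, so its edges of level $t$ lie in the same set $E(Q)$ as $e$. ∎

### Staircase Partitions

The next two lemmas use only that $T$ is a tree of maximum degree at most three. Let $m:V'\times\mathbb Z\to\{0,1\}$ vanish unless $1\le t\le H$. Write $m(J,t)=\sum_{v\in J}m(v,t)$ and $M=\sum_t m(V',t)$. For a subtree $J$ and a *staircase* $\gamma:J\to\mathbb Z$, define

$$\operatorname{cx}(\gamma)=\#\{\text{jumps of }\gamma\}+\sum_{v\in J}m(v,\gamma(v)),\qquad \operatorname{var}(\gamma)=\sum_{uv\text{ edge of }J}|\gamma(u)-\gamma(v)|.$$

Neither quantity increases under restriction to a subtree. Fix $j_0$ with $2^{j_0}>H+1$. A *dyadic interval* is a subset of $\{0,\dots,2^{j_0}-1\}$ of the form $\{i2^j,\dots,(i+1)2^j-1\}$.

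**Lemma 2** *For every dyadic interval $S$ one can choose a set $W_S$ of edges of $T$, and for every component $J$ of $T-W_S$ a staircase $\gamma_{J,S}:J\to S$, such that*

*(i) $\operatorname{cx}(\gamma_{J,S})\le11A$;*

*(ii) $\big|\bigcup_S (W_S\times S)\big|\le M/A$;*

*(iii) $\sum_{S}\sum_J\operatorname{var}(\gamma_{J,S})\le3M/A$.*

*Proof.* For $i=1,2$, put

$$\Delta_i(J,S)=\min_{\gamma:J\to S}\Big\{\operatorname{cx}(\gamma)+\frac{iA}{|S|}\operatorname{var}(\gamma)\Big\}.$$

A constant staircase shows that

$$\Delta_i(J,S)\le m(J,t)\qquad(t\in S).\tag{4}$$

If $S'$ is a half of $S$, then $2A/|S|=A/|S'|$, and so

$$\Delta_2(J,S)\le\Delta_1(J,S').\tag{5}$$

If deleting $b$ edges divides $J$ into $J_0,\dots,J_b$, then joining their minimizers gives

$$\Delta_i(J,S)\le\sum_{l=0}^b\Delta_i(J_l,S)+b(1+iA).\tag{6}$$

Construct the sets $W_S$ from large intervals to small ones. Start with the set of the parent interval, or with the empty set for the largest interval. While some component of $T-W_S$ has an edge whose two sides both satisfy $\Delta_2(\cdot,S)\ge A$, add that edge to $W_S$. When this stops, let $\gamma_{J,S}$ attain $\Delta_2(J,S)$.

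(i) Each edge of a final component $J$ has a side with $\Delta_2<A$. Direct the edge away from one such side, and take a sink $v$. There are at most three components of $J-v$, and each has $\Delta_2<A$. By (4) and (6),

$$\Delta_2(J,S)\le1+3(A+1+2A)\le11A.$$

(ii) We have $W_S\subseteq W_{\{t\}}$ for $t\in S$. If $W_{\{t\}}$ is nonempty, every component $J$ of $T-W_{\{t\}}$ was created at some $S\ni t$. By (4), it satisfies $m(J,t)\ge\Delta_2(J,S)\ge A$. Hence

$$|W_{\{t\}}|\le m(V',t)/A.\tag{7}$$

Summing over $t$ proves (ii).

(iii) Put $\Phi(S)=\sum_J\Delta_1(J,S)$ and $\nu(S)=\sum_J\operatorname{var}(\gamma_{J,S})$, where $J$ ranges over the components of $T-W_S$. Let $S'$ be a half of $S$. Testing $\Delta_1(J,S)$ with $\gamma_{J,S}$, and then using (5) and (6), gives

$$\frac{A}{|S|}\nu(S)\le\sum_J\big(\Delta_2(J,S)-\Delta_1(J,S)\big)\le\Phi(S')-\Phi(S)+(A+1)\big(|W_{S'}|-|W_S|\big).$$

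Sum this along the chain of dyadic intervals containing $t$. The right side telescopes, and $\nu(\{t\})=0$. By (4) and (7),

$$\sum_{S\ni t}\frac{A}{|S|}\nu(S)\le\Phi(\{t\})+(A+1)|W_{\{t\}}|\le3\,m(V',t).$$

Summing over $t$ proves (iii). ∎

Call a box *simple* if $|\partial J|\le4$ and $\operatorname{cx}(\varphi),\operatorname{cx}(\psi)\le11A$. Its *height* is $\max\psi-\min\varphi$. For a tree edge $uv$, a partition *separates* the pair $(uv,t)$ if it puts $(u,t)$ and $(v,t)$ in different parts.

**Lemma 3** *The box $V'\times\{0,\dots,H\}$ has a recursive bipartition into simple boxes such that the final boxes have height less than $16$, have $|\partial J|\le3$, and separate $O(M(\log A)/A)$ pairs.*

*Proof.* A *vertical cut* divides a box by deleting one edge of $J$. Starting from $|\partial J|\le3$, we can cut any $b$ requested edges with at most $2b$ vertical cuts, keeping $|\partial J|\le4$ throughout and $|\partial J|\le3$ at the end.

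Indeed, after one requested cut, at most one of the two parts has four boundary edges. The minimal subtree containing these four edges has two branch vertices, since degrees are at most three. An extra cut between the branch vertices leaves three boundary edges on each side. All vertical cuts below are made in this way.

*Construction.* We proceed in rounds. A round starts from a simple box with $|\partial J|\le3$ and height $\eta\ge16$. Put $a=\min\varphi$, and let $h$ be the power of two with $8h\le\eta<16h$. Choose a dyadic interval $S$ of size $h$ inside $[a+3\eta/8,\ a+5\eta/8]$.

1. For each $\gamma\in\{\varphi,\psi\}$, choose a shift $s\in\{0,\dots,h-1\}$ and request cuts at the jumps of $\lfloor(\gamma+s)/h\rfloor$. By averaging, the shift can be chosen so that their number is at most
$$\sum_{uv\text{ edge of }J}\min\{1,\ |\gamma(u)-\gamma(v)|/h\}.\tag{8}$$
On each resulting box, the floor and the ceiling each vary by less than $h$.

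2. Consider a resulting box whose height still exceeds $3\eta/4$. It has $\min\varphi<a+\eta/4$ and $\max\psi>a+3\eta/4$. Since $h\leq\eta/8$, all its vertices satisfy
$$\varphi(v)<\min S\le\max S<\psi(v).\tag{9}$$
Request cuts at the edges of $W_S$ in its subtree.

3. The subtree of each box produced in step 2 lies in a component of $T-W_S$. Let $\gamma$ be the restriction of the corresponding staircase from Lemma 2. Divide the box into a lower box with ceiling $\gamma$ and an upper box with floor $\gamma$.

All these boxes are simple. Those left at the end of the round have $|\partial J|\le3$ and height at most $3\eta/4$. We repeat on each of them until all heights are below $16$. It remains to count the separated pairs. A vertical cut separates fewer than $16h$ pairs, so each requested cut accounts for at most $32h$.

*Cost of step 2.* A requested edge $e$ lies in $W_S$. By (9), the $h$ pairs in $\{e\}\times S$ are separated in this step and were not separated earlier. Lemma 2(ii) therefore bounds the total cost by $32M/A$.

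*Cost of step 3.* A division along $\gamma$ separates at most $\operatorname{var}(\gamma)$ pairs. For fixed $S$ and $v$, at most one division uses $S$ on a subtree containing $v$. Otherwise, two such boxes would intersect by (9), so one would descend from the other. But after the first division, (9) fails at $v$ for both children and for all their descendants. By Lemma 2(iii), the variations of all the divisions sum to at most $3M/A$.

*Cost of step 1.* Every nonconstant floor or ceiling is a restriction of a staircase $\gamma$ used in step 3. Fix such a $\gamma$, put $\tau=\operatorname{var}(\gamma)$, and let $j_e$ be the size of its jump at $e$. If $h>\tau$, then (8) is less than one, so $\gamma$ causes no cut. Otherwise, charge $32\min\{h,j_e\}$ to each jump $e$ in the current subtree.

The boxes that have $\gamma$ as floor and contain $e$ in their subtree are nested. Their heights shrink by a factor of at most $3/4$ per round, so each value of $h$ occurs in at most three of their rounds. The same holds for ceilings. Since $\gamma$ has at most $11A$ jumps, its total charge is at most

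$$192\sum_{h=2^i\le\tau}\min\{11Ah,\ \tau\}=O(\tau\log A).$$

The values $\tau$ sum to at most $3M/A$, which completes the proof. ∎

### Proof of Theorem 1

*Blocks.* Call a ring *quiet* if it has no active edge. Then $\bar{\mathbf x}$ is constant on it. Delete from the ring tree the link from every quiet ring to its parent, and call the components *blocks*.

Fix a block $B$ with root $R_0$. The ring $R_0$ is quiet or is the root of the whole tree. No other ring of $B$ is quiet. Every ring outside $B$ whose parent is in $B$ is quiet.

Put $m(v,t)=1$ if $v$ is an end of an active edge of level $t$ on a ring of $B$, and put $m(v,t)=0$ otherwise. Then $M$ is at most twice the number of active edges in $B$. Apply Lemma 3, and call its final boxes *thin*. Put an edge of a ring of $B$ into $\Lambda$ if its two cells lie in different thin boxes.

If such an edge $uv$ has level $t$, then $(e,t)$ is separated for some $e$ on the tree path from $u$ to $v$. The edge $uv$ crosses $e$. By Lemma 1(iii), each separated pair accounts for at most two edges of $\Lambda$. Summing over the blocks proves (i).

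*The bipartition.* Continue to divide each thin box, first by vertical cuts at all edges of its subtree and then into single elements. All boxes remain simple. Their preimages under $\pi_B$ give a recursive bipartition of the cells of $R_0$ and its descendants. We omit empty and repeated sets.

A nonempty preimage of a single element consists of one cell $(v,t)$, possibly together with the cells of a ring $R\notin B$ having that foot and of all descendants of $R$. There is at most one such $R$, since it must contain $(v,t+1)$. Separate the single cell, and continue with the block rooted at $R$. Starting from the root block, this defines the whole bipartition.

Single cells satisfy (ii). It remains to check (ii) for $P=\pi_B^{-1}(Z)$, where $Z=[J,\varphi,\psi]$ is one of the boxes above. Let $K$ consist of $\partial J$ and the jumps of $\varphi$ and $\psi$, so that $|K|\le22A+4$. Call a ring *marked* if one of its edges crosses an edge of $K$. An unmarked ring is connected, so its vertices lie in one component of $T-K$. This gives the following property.

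(∗) *If $R$ is unmarked and $s$ is any integer, then the pairs $(v,s)$ with $v$ on $R$ are all in $Z$ or all outside $Z$.*

*Covering the floor and ceiling.* Call a cell $(v,t)$ of a ring of $B$ a *border cell* if $v\in J$ and $t\in\{\varphi(v),\psi(v)\}$.

Fix $\gamma\in\{\varphi,\psi\}$. Let $U$ be a component of $J$ after the jumps of $\gamma$ are deleted, and let $t$ be the value of $\gamma$ on $U$. Consider the Euler tours of the level-$t$ rings of $B$ that meet $U$. Delete from them the active edges and the edges with an end outside $U$. The remaining arcs that meet $U$ lie inside $U$, and $\bar{\mathbf x}$ is constant on each.

If nothing is deleted from a tour, its ring is quiet and must be $R_0$. Otherwise, each of these arcs follows a distinct deleted edge with an end in $U$. By Lemma 1(iii), at most $2|\partial U|$ edges of level $t$ leave $U$, and each vertex has at most six edges of level $t$. So there are at most $2|\partial U|+6m(U,t)$ such arcs.

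We have $\sum_U|\partial U|\le22A+4$, and the masses $m(U,t)$ sum to at most $11A$. Sum over both choices of $\gamma$, and add the tour of $R_0$ if it is quiet. We obtain at most $220A+17$ arcs of constant label that cover the vertices of all border cells. The same number bounds the rings containing a border cell, since each contributes an arc.

*Covering the split vertices.* Let $v$ be split. By Lemma 1(i), it has cells $(v,t-1)$ and $(v,t)$ of which exactly one is in $P$. Let $R$ be the ring of $(v,t)$. The other cell lies on the parent of $R$. There are three possible cases.

1. $R=R_0$. Then $R_0$ has a parent, so it is quiet, and $v$ is already covered.
2. $R\in B\setminus\{R_0\}$. Both cells are fixed by $\pi_B$. Hence $(v,t)$ is a border cell, and $v$ is already covered.
3. $R\notin B$ and its parent is in $B$. Then $R$ is quiet. Exactly one of $(v,t-1)$ and the foot of $R$ lies in $Z$, so $R$ is marked by (∗).

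In every other case, the two cells have the same image under $\pi_B$ or are both outside its domain.

No ring in case 3 is an ancestor of another. By Lemma 1(iii), there are at most $|K|$ of them. Adding their tours, we cover all split vertices by at most $242A+21\le k$ arcs of constant label.

*The set $P$ is a region.* Let $Y$ be the smallest subtree of $B$ containing $R_0$, the marked rings of $B$, and the rings with a border cell. By Lemma 1(iii), the marked rings lie on at most $|K|$ paths from the root of the ring tree. Thus $Y$ has at most $1+|K|+220A+17\le k$ leaves.

Let $R\in B\setminus Y$ have foot $(u,t-1)$. By (∗), any cell of $R$ lies in $Z$ exactly when $(u,t)$ does. Since $(u,t)$ is not a border cell, this happens exactly when $(u,t-1)\in Z$. So replacing a cell of $R$ by the foot of $R$ preserves membership in $Z$. The map $\pi_Y$ is obtained from $\pi_B$ by a sequence of such replacements. Hence $P=\pi_Y^{-1}(Z)$, which is a region.

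*The other vertices of $X_P$.* Suppose that an edge outside $\Lambda$ joins $(u,t)\in P$ to $(v,t)\notin P$. Its ring belongs to $B$, because any other ring is entirely inside or entirely outside $P$. Its two cells lie in the same thin box, so $Z$ is a proper descendant of that box.

By the way thin boxes were divided, $v\notin J$. The edge therefore crosses one of the at most four edges of $\partial J$, at one of fewer than $16$ levels. There are at most $128\le k$ such edges. This proves (ii). ∎

### Proof of Theorem 2

Let $\bar{\mathbf x}$ attain the minimum in (3), and let $E_0$ be the set of edges of $G$ whose ends it labels differently. Consider the guess $\omega=\max_{e\in E_0}w_e$, with $\omega=0$ if $E_0$ is empty. Then $\bar{\mathbf x}$ survives the contractions. If $\omega=0$, no edges remain and (3) is immediate.

Otherwise, $\bar{\mathbf x}$ lifts to the preprocessed graph with the same objective. Its number of active edges, over all components, is

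$$\sum_{e\in E_0}2\lceil w_e/\delta\rceil\le\frac2\delta\Big(\sum_{e\in E_0}w_e+\omega\Big)\le\frac{4\kappa}{\delta}\,g(\bar{\mathbf x}).\tag{10}$$

Apply Theorem 1 in each component. We claim that, for every set $P$ of the bipartition, the state $(P,\bar{\mathbf x}|_{X_P})$ stores a labeling of energy at most

$$F_P(\bar{\mathbf x})+\frac\delta2\,\#\{e\in\Lambda:\ e\text{ joins two cells of }P\}.\tag{11}$$

This holds for single cells. Let $P$ have children $P_1$ and $P_2$, and take their stored labelings.

- A vertex common to both children is split in both, so both labelings give it its label under $\bar{\mathbf x}$.
- We have $X_P\subseteq X_{P_1}\cup X_{P_2}$, so the union agrees with $\bar{\mathbf x}$ on $X_P$.
- An edge outside $\Lambda$ between $P_1$ and $P_2$ has both ends labeled as in $\bar{\mathbf x}$. An edge of $\Lambda$ costs at most $\delta/2$.

The algorithm therefore considers this union, and its energy is at most (11). The claim follows by induction.

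By (10), (11) and Theorem 1(i), the labeling of the preprocessed graph has objective at most

$$F(\bar{\mathbf x})+2C\kappa\,\frac{\log A}{A}\,g(\bar{\mathbf x}).$$

A suitable $A=O((\kappa/\varepsilon)\log(2\kappa/\varepsilon))$ makes the last term at most $\varepsilon g(\bar{\mathbf x})$.

Reading the labels from the first copies preserves the loss. If all path edges have equally labeled ends, it also preserves the penalty. Otherwise, the penalty was at least $|E|\omega$, which bounds the penalty of every labeling of the contracted graph. Hence the objective does not increase, and (3) follows.

Finally, a state is specified by $O(k)$ rings, tree edges, integers in $[0,H+1]$, arcs, vertices and labels. So the states can be enumerated in time $(d|\mathcal L|)^{O(A)}$. For each of at most $|E|+1$ guesses, the algorithm does polynomial work per triple of states. ∎

### Proof of Theorem 3

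Write $f$ and $g$ for the two terms of (2), and let $\mathbf x^*$ be a minimizer. One exists because the objective is lower semicontinuous and coercive.

(i) Sort the distinct values of $\mathbf y$, and divide each gap into $p=\lceil\sqrt{d/\varepsilon}\,\rceil$ equal parts. Let $\mathcal L$ consist of the data values and the division points, so that $|\mathcal L|\le dp$.

On each maximal connected set where $\mathbf x^*$ is constant, its value is the mean of the data on that set. If this mean is not a data value, it lies inside a gap of some length $\ell$. The set then has data on both sides of the gap, so its loss is at least $\ell^2/4$. Moving its value to the nearest label adds at most $d\ell^2/(8p^2)\le\varepsilon\ell^2/8$ to the loss.

Rounding all these sets gives $\mathbf x\in\mathcal L^V$ with $f(\mathbf x)\le(1+\varepsilon)f(\mathbf x^*)$ and $g(\mathbf x)\le g(\mathbf x^*)$. Now apply Theorem 2 with $\kappa=1$.

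(ii) Clipping to $[0,r]$ increases neither term, so we may assume $\mathbf x^*\in[0,r]^d$. Put $h=\theta/q$ and $\mathcal L=\{0,h,\dots,\lceil r/h\rceil h\}$. Draw one number $s$ uniformly from $[0,1)$, and set $x_v=h\lfloor x_v^*/h+s\rfloor$ for all $v$.

Each $x_v$ has mean $x_v^*$ and variance at most $h^2/4$, so $\mathbb E f(\mathbf x)\le f(\mathbf x^*)+dh^2/8$. The rounding preserves order, so $\mathbb E|x_u-x_v|=|x_u^*-x_v^*|$. Concavity of $\zeta$ then gives $\mathbb E g(\mathbf x)\le g(\mathbf x^*)$. Some outcome therefore satisfies

$$f(\mathbf x)+(1+\varepsilon)g(\mathbf x)\le(1+\varepsilon)F^*+\frac{d\theta^2}{8q^2}.$$

Now apply Theorem 2 with $\kappa=q$, as in Example 2. ∎
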